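# Analysis of Sphere-Constrained Laplacian Learning at Low Label Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when Laplacian semi-supervised learning with a variance constraint is consistent. The constraint, used by the spectral graph transducer and by Laplace learning on Stiefel manifolds, excludes the constant functions to which Laplacian learning collapses when labels are scarce. It also makes the problem non-convex. On graphs that satisfy a transience condition, including graphs of bounded degree, we show that every global minimizer is close to a near-minimizer of an explicit deterministic problem, once the labels outnumber the degrees of freedom by a polylogarithmic factor. On random geometric graphs with bandwidth $\varepsilon$ and label rate $\beta$, we obtain two sharp thresholds. With hard labels and the customary radius, the classes are recovered in mean square if and only if $\beta\gg\varepsilon^2$. Below this rate, the labels only rotate the unsupervised spectral embedding. With the best radius, recovery is possible if and only if $\beta\gg\varepsilon^4$ and the number of labels diverges.

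## 1 Introduction

Graph Laplacians are a standard tool for semi-supervised learning [ZGL03, ZBL+04]. Laplace learning extends the given labels by minimizing the graph Dirichlet energy. With few labels, the extension is almost constant and has a spike at each labeled vertex [NSZ09]. Calder, Slepčev and Thorpe [CST23] located the transition on random geometric graphs of bandwidth $\varepsilon$: the method degenerates for label rates $\beta\ll\varepsilon^2$ and is well posed for $\beta\gg\varepsilon^2$. Most remedies change the energy or the way labels enter it, through higher powers [ZB11, ST19], reweighted edges [CS20], or point sources [CCTS20].

Another remedy keeps the energy and prescribes the mean and variance of the predictions. This is the variational problem behind the spectral graph transducer of Joachims [Joa03]. Holtz et al. [HCC+23] proposed a multi-class version on the Stiefel manifold in order to remove the degeneracy, and Zhou et al. [ZLY+24] use a related variance penalty. Existing theory for the constrained problems concerns optimization [GGM89, HCC+23] and transductive risk bounds [EP09]. To our knowledge, it was not known whether their minimizers are consistent, or whether the constraint reduces the number of labels needed.

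The analysis of Laplace learning does not carry over, for two reasons. First, the Lagrange multiplier of the constraint depends on the data and can destroy the maximum principle. Second, at low label rates the labels contribute a vanishing part of the objective, so a continuum limit of the objective does not show how they select a minimizer.

We address both difficulties by minimizing exactly over the high frequencies, which carry the spikes. This leaves a problem on a smaller sphere, which we control on the scale of the label term. On a general graph, we obtain a deterministic description of all minimizers. For two classes and uniform vertex capacities, it gives the exact asymptotic risk and a necessary and sufficient condition for consistency. On random geometric graphs, the customary radius leaves the threshold at $\varepsilon^2$, while a smaller radius lowers it to $\max\{\varepsilon^4,1/n\}$. No radius lowers it further.

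Section 2 fixes notation, and Section 3 states the problem and the results. Section 4 solves the deterministic two-class problem. Section 5 gives the framework of the proofs, which are completed in the appendices. Section 6 contains examples, and Section 7 concludes.

## 2 Preliminaries

Let $w_{ij}\ge0$ be the symmetric weights of a connected graph on $\{1,\dots,n\}$, with $w_{ii}=0$ and $\deg_i=\sum_jw_{ij}$. Let $\pi$ be a positive probability vector. A function with values in $\mathbb R^k$, $k<n$, is an $n\times k$ matrix with rows $u_i$. We write
$$u^*u'=\sum_i\pi_iu_i^\top u_i',\qquad \langle u,u'\rangle=\operatorname{tr}(u^*u'),\qquad \|u\|^2=\langle u,u\rangle .$$
Operators act on each column and carry the operator norm. Their entries refer to the orthonormal basis $e_i=\pi_i^{-1/2}\mathbf 1_{\{i\}}$.

**Definition 1** (Laplacian). The Laplacian is $(Lu)_i=\pi_i^{-1}\sum_jw_{ij}(u_i-u_j)$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenvectors $\phi_0=\mathbf 1,\phi_1,\dots$. The spectral embedding is $\Phi=(\phi_1,\dots,\phi_k)$.

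**Definition 2** (sphere). Let $\mathcal M=\{u:\mathbf 1^*u=0,\ u^*u=I_k\}$. For a cutoff $\Lambda\ge\lambda_k$, let $\Pi$ be the projection onto the span of the $\phi_j$ with $\lambda_j\le\Lambda$, and let $\mathcal M_\Lambda=\{p\in\mathcal M:\Pi p=p\}$.

The set $\mathcal M$ is a sphere for $k=1$ and a Stiefel manifold in general.

**Lemma 1.** *Let $u\in\mathcal M$, $p_0=\Pi u$ and $q=u-p_0$, with $\|q\|^2\le1/2$. Then $p_0=pZ$ with $p\in\mathcal M_\Lambda$ and $Z=(I-q^*q)^{1/2}$. Moreover,*
$$\|p-p_0\|\le\|q\|^2,\qquad \langle p_0,Lp_0\rangle\le\langle p,Lp\rangle\le(1+2\|q\|^2)\langle p_0,Lp_0\rangle .$$

*Proof.* We have $p_0^*p_0=Z^2$ and $(1-\|q\|^2)I\preceq Z^2\preceq I$. Put $p=p_0Z^{-1}$. The claims follow from $\langle p_0,Lp_0\rangle=\operatorname{tr}(Z^2p^*Lp)$ and $\|p-p_0\|=\|I-Z\|_{\rm HS}\le\operatorname{tr}(I-Z^2)$. ∎

## 3 Problem Setting and Main Results

### 3.1 Problem setting

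The labels $y_i\in\mathbb R^k$ are independent with means $g_i$. Each vertex belongs to the labeled set $S$ with probability $\beta>0$, independently of everything else. Let $m=\beta n$, and let $D$ be multiplication by $\mathbf 1_S$. We study
$$\hat u\in\operatorname*{argmin}_{u\in\mathcal M}J(u),\qquad J(u)=\langle u,Lu\rangle+c\,\|D(u-\alpha y)\|^2 .\tag{3.1}$$
The cost is $c\in(0,\infty]$, where $c=\infty$ imposes the hard labels $u=\alpha y$ on $S$. The amplitude $\alpha$ encodes the radius: after division by $\alpha$, (3.1) fits the original labels on a sphere of radius $1/\alpha$.

The customary choice is $\alpha=1$. Then $k=1$ gives the variational problem of [Joa03] with equal costs, and $c=\infty$ gives that of [HCC+23], up to the scaling of the labels. All statements about $\hat u$ hold for every global minimizer. They include the assertion that the minimum is finite.

### 3.2 Main results

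Put
$$\bar c=\frac{c}{1+c},\qquad \tau=\alpha\beta\bar c,\qquad t=\lambda_k+\tau,\qquad R=(L+t)^{-1},$$
with $\bar c=1$ for hard labels. The number $\tau$ measures the strength of the labels.

**Assumption 1** (boundedness). We have $\alpha\ge1$ and $\tau\le1$, and there is $K\ge1$ with $\|L\|\le K$ and $|y_i|\le K$.

**Assumption 2** (transience). We have $R_{ii}\le K$ for all $i$.

**Remark:** If $\pi_i=\deg_i$, then $R_{ii}$ is a discounted count of the visits to $i$ made by a random walk started at $i$. No growth of the degrees is required.

**Definition 3** (capacity and degrees of freedom). Let
$$v_i=\frac1{1/c+R_{ii}},\qquad s=\max_i(R^2)_{ii},\qquad \mathcal N=nt^2s .$$

We also write $v$ for multiplication by $(v_i)$. Since $\|L\|+t\le3K$,
$$\bar c/K\le v_i\le3K\bar c,\qquad s\ge(3K)^{-2}.\tag{3.2}$$
The deterministic counterpart of (3.1) is to minimize over $\mathcal M$ the function
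$$\bar J(u)=\langle u,Lu\rangle+\bar\Psi(u),\qquad \bar\Psi(u)=\beta\langle u,vu\rangle-2\alpha\beta\langle u,vg\rangle .\tag{3.3}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\delta<1$. There are $\eta_0,C>0$, depending only on $k,K,\delta$, with the following property. Let $0<\eta\le\eta_0$, let $N=\#\{j\ge0:\lambda_j\le t/\eta\}$, and suppose that*
$$m\ge\eta^{-4}\,\mathcal N\log^3(eN).\tag{3.4}$$
*Then, with probability at least $1-\delta$, for every minimizer $\hat u$ there is $p\in\mathcal M$ with*
$$\|\hat u-p\|^2\le C\eta,\qquad \bar J(p)-\min_{\mathcal M}\bar J\le C\eta\tau .$$

**Remark:** The error is small compared with the scale $\tau$ of the label term. By (3.2), the effective cost $v_i$ of a label stays bounded as $c\to\infty$, so hard labels act like soft ones.

Call a sequence of problems *well sampled* if Assumptions 1 and 2 hold with fixed $k,K$, and (3.4) eventually holds for every fixed $\eta>0$. For $k=1$, put
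$$b_j=\langle g,\phi_j\rangle,\quad \theta=\alpha\beta\min_iv_i,\quad \mu=\sup\Big\{x<\lambda_1:\sum_{j\ge1}\frac{\theta^2b_j^2}{(\lambda_j-x)^2}\le1\Big\}.\tag{3.5}$$
Terms with $b_j=0$ are omitted from all sums.

**Corollary 1** (exact risk). *Consider a well-sampled sequence with $k=1$ and $\max_iv_i/\min_iv_i\to1$. Then*
$$\|\hat u-g\|^2=1+\|g\|^2-2\sum_{j\ge1}\frac{\theta b_j^2}{\lambda_j-\mu}+o_P(1).$$
*If $g\in\mathcal M$, then $\|\hat u-g\|\to0$ in probability if and only if there are numbers $\lambda^\star\le\lambda_1+\theta$ such that, for every $r>0$,*
$$\sum_{j:\,|\lambda_j-\lambda^\star|>r\theta}b_j^2\to0 .$$

We now turn to the usual model for data.

**Assumption 3** (random geometric graph). The pairs $(x_i,y_i)$ are i.i.d., with $y_i$ bounded and $g(x)=\mathbb E[y\mid x]$. The $x_i$ have density $\rho$ on a bounded convex open set $\Omega\subset\mathbb R^d$, $d\ge2$, and $\rho$ is continuous and positive on $\overline\Omega$. For $i\ne j$, the weight $w_{ij}$ is proportional to $\chi(|x_i-x_j|/\varepsilon)$, and $\sum_i\deg_i=1$. The profile $\chi\ge0$ is non-increasing, compactly supported and continuous at $0$, with $\int\chi(|z|)\,dz=1$. Either $\pi_i=\deg_i$ (normalized cut) or $\pi_i=1/n$ (ratio cut). Finally,
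$$\varepsilon\to0,\qquad n\varepsilon^d/\log^3n\to\infty,\qquad \beta\log^3n\to0 .$$

Let $\gamma=\rho^2/\int\rho^2$ and $\sigma=\int\chi(|z|)z_1^2\,dz$. Let $\pi_\infty=\gamma$ for the normalized cut and $\pi_\infty=\rho$ for the ratio cut. Define
$$\mathcal E(u)=\frac\sigma2\int|\nabla u|^2\gamma,\qquad \mathcal M_\infty=\Big\{u\in L^2:\int u\,\pi_\infty=0,\ \int u^\top u\,\pi_\infty=I_k\Big\},$$
with $\mathcal E=\infty$ outside $H^1$. Let $(\lambda_j^\infty,\phi_j^\infty)$ be the eigenpairs of $\mathcal E$ in $L^2(\pi_\infty)$. Graph functions are regarded as elements of $L^2(\Omega)$, as explained in Appendix B. The limits below hold in probability, conditionally on almost every sequence $(x_i)$.

**Theorem 2.** *Suppose that Assumption 3 holds and $\alpha\ge1$. Put $\kappa_n=\tau/\varepsilon^2$.*

*i) Let $\alpha=1$, $\kappa_n\to0$ and $\lambda_k^\infty<\lambda_{k+1}^\infty$. Then $\|\hat u-\Phi\hat U\|^2=O_P(\kappa_n)$ for an orthogonal matrix $\hat U$ that solves, up to $o_P(\tau)$, the Procrustes problem*
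$$\min_{U\in O(k)}\sum_{i\in S}\pi_iv_i|\Phi_iU-y_i|^2 .$$

*ii) Let $\kappa_n\to\kappa\in(0,\infty)$, $\alpha\to\alpha_\infty\in[1,\infty]$ and $c\to c_\infty\in[0,\infty]$. Suppose that $m/(1+n\varepsilon^4)\to\infty$, which is automatic if $\alpha=1$. Then the distance from $\hat u$ to the set of minimizers of*
$$\mathcal E(u)+\kappa\int V\big(\alpha_\infty^{-1}|u|^2-2u\cdot g\big)\pi_\infty,\qquad V=\lim\frac{1+c}{1+c\,\pi_\infty/\gamma},\tag{3.6}$$
*over $\mathcal M_\infty$ tends to zero.*

*iii) Let $\kappa_n\to\infty$, and suppose that $\alpha=1$ or $\kappa_n^3(1+n\varepsilon^4)\le m$. If $\alpha=1$ and $g\in\mathcal M_\infty$, then $\hat u\to g$. If the cut is normalized or $c\to0$, and $g$ has mean $\bar g$ and invertible covariance $\Sigma$ under $\pi_\infty$, then $\hat u\to(g-\bar g)\Sigma^{-1/2}$.*

A *class function* is an element of $\mathcal M_\infty$ with finitely many values. Every partition into $k+1$ classes of positive mass gives one, by centering and whitening $k$ of the class indicators.

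**Theorem 3** (sharp thresholds). *Suppose that Assumption 3 holds and $y=g(x)$ for a class function $g$.*

*i) For $\alpha=1$, we have $\hat u\to g$ if and only if $\beta\bar c/\varepsilon^2\to\infty$. If this condition fails, then for some class function with values $\pm1$, the error rate of $\operatorname{sign}\hat u$ stays bounded away from zero along a subsequence.*

*ii) There are sequences $\alpha>0$ and $c\in(0,\infty]$ for which $\hat u\to g$ if and only if*
$$m\to\infty\qquad\text{and}\qquad\beta/\varepsilon^4\to\infty .$$
*In that case one may take hard labels for the normalized cut, or any $c\to0$ for the ratio cut, together with*
$$\alpha=\max\Big\{1,\ \frac{\varepsilon^2}{\beta\bar c}\Big(\frac m{1+n\varepsilon^4}\Big)^{1/3}\Big\}.\tag{3.7}$$

**Remark:** Table 1 summarizes these results.

*i)* Theorem 2 i) covers a fixed number of labels, by conditioning on $|S|$. For two classes, the labels then determine only the sign of $\phi_1$. In general, a capacity-weighted form of the Procrustes initialization of [HCC+23] is asymptotically optimal.

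*ii)* For $\max\{\varepsilon^4,1/n\}\ll\beta\ll\varepsilon^2$, Laplace learning degenerates [CST23], but the same energy with hard labels is consistent on a suitable sphere. If $d\le3$ and $\varepsilon=O(n^{-1/4})$, every diverging number of labels suffices.

*iii)* Consider noisy labels $\pm1$ with $\bar g=0$ and $g\ne0$. The second limit in Theorem 2 iii) is a positive multiple of $g$, so its sign is the Bayes classifier.

**Table 1:** Hard, noise-free labels and the normalized cut.

| label rate | radius $1$ | best radius |
|---|---|---|
| $\beta\gg\varepsilon^2$ | consistent | consistent |
| $\beta\asymp\varepsilon^2$ | minimizer of (3.6) | consistent |
| $\max\{\varepsilon^4,1/n\}\ll\beta\ll\varepsilon^2$ | spectral embedding | consistent |
| $\beta=O(\max\{\varepsilon^4,1/n\})$ | spectral embedding | inconsistent in mean square |

## 4 Solution to the Deterministic Problem

Let $k=1$. For constant $v$, problem (3.3) amounts to minimizing $F(u)=\langle u,Lu\rangle-2\theta\langle u,g\rangle$ on $\mathcal M$. This is the constrained eigenvalue problem of [GGM89]. Its solution has the form of a locally-biased eigenvector [MOV12], and for $\mu<0$ it is a form of label spreading [ZBL+04].

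**Proposition 1.** *There is $\bar u\in\mathcal M$ with $(L-\mu)\bar u=\theta(g-b_0\mathbf 1)$. For all $u\in\mathcal M$,*
$$F(u)-F(\bar u)=\langle u-\bar u,(L-\mu)(u-\bar u)\rangle\ge\frac\theta K\langle u-\bar u,g\rangle^2 .$$

*Proof.* Consider $\sum_{j\ge1}\theta b_j\phi_j/(\lambda_j-\mu)$. If $\mu<\lambda_1$, it has norm one by (3.5). If $\mu=\lambda_1$, then $b_j=0$ whenever $\lambda_j=\lambda_1$, and the norm is at most one. We then add a multiple of $\phi_1$ to reach norm one. This defines $\bar u$, and the identity follows by expanding the square.

The operator $L-\mu$ is positive semidefinite on $\mathbf 1^\perp$. The inequality is Cauchy–Schwarz for this form, since $\langle u-\bar u,(L-\mu)\bar u\rangle=\theta\langle u-\bar u,g\rangle$ and $\langle\bar u,(L-\mu)\bar u\rangle\le\theta K$. ∎

*Proof of Corollary 1.* We have $\theta\asymp\tau$, and $\bar J-F$ is constant on $\mathcal M$ up to $o(\theta)$. Theorem 1 and Proposition 1 give $\langle\hat u-\bar u,g\rangle=o_P(1)$. Hence $\|\hat u-g\|^2=\|\bar u-g\|^2+o_P(1)$, which is the risk formula.

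Let $g\in\mathcal M$. If $\|\bar u-g\|\to0$, take $\lambda^\star=\mu+\theta$. Since $(L-\lambda^\star)\bar u=\theta(g-\bar u)$, the part of $\bar u$ outside the window $|\lambda_j-\lambda^\star|\le r\theta$ has norm at most $\|g-\bar u\|/r$. The corresponding part of $g$ therefore tends to zero.

Conversely, suppose that the condition holds. Let $r\to0$ slowly, and let $g'$ be the normalized part of $g$ inside the window. The operator $L'=L-\lambda^\star+\theta$ is positive semidefinite on $\mathbf 1^\perp$, and $\|L'g'-\theta g\|=o(\theta)$. Thus, on $\mathcal M$,
$$F(u)=\langle u-g',L'(u-g')\rangle+\text{const}+o(\theta).$$
It follows that $\langle\bar u-g',L'(\bar u-g')\rangle=o(\theta)$. Cauchy–Schwarz gives $\langle\bar u-g',L'g'\rangle=o(\theta)$, so $\langle\bar u,g\rangle\to1$. ∎

## 5 Framework of Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and $K$.

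### 5.1 Error decomposition

Fix a cutoff $\Lambda\ge t$, and introduce the surrogate objective
$$\hat J(p)=\langle p,Lp\rangle+\hat\Psi(p),\qquad \hat\Psi(p)=\langle p,Dvp\rangle-2\alpha\langle p,Dvy\rangle .$$
We call the suboptimality of the estimator for this surrogate its *hypothesis error*. A comparison of this kind between two objectives on a sphere is used in [LSH+21] for indefinite kernels.

**Proposition 2.** *If $\Lambda/t$ exceeds a constant depending on $k,K$, then every $p\in\mathcal M_\Lambda$ satisfies*
$$\bar J(p)-\min_{\mathcal M}\bar J\le\Big[\hat J(p)-\min_{\mathcal M_\Lambda}\hat J\Big]+2\sup_{\mathcal M_\Lambda}|\hat\Psi-\bar\Psi|+\frac{C\tau^2}\Lambda .$$

*Proof.* It suffices to show that $\min_{\mathcal M_\Lambda}\bar J\le\min_{\mathcal M}\bar J+C\tau^2/\Lambda$. Let $u$ minimize $\bar J$ on $\mathcal M$, and put $q=u-\Pi u$. The function $\bar\Psi$ vanishes at zero and is $C\tau$-Lipschitz on the ball of radius $\sqrt k$. Comparison with $\Phi$ gives $\langle u,Lu\rangle\le Ct$, so $\|q\|^2\le Ct/\Lambda\le1/2$. The point $p'\in\mathcal M_\Lambda$ supplied by Lemma 1 satisfies
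$$\bar J(p')-\bar J(u)\le-\Lambda\|q\|^2+Ct\|q\|^2+C\tau\|q\|\le C\tau^2/\Lambda .\qquad∎$$

### 5.2 Bound the hypothesis error

We first eliminate the high frequencies. The outcome is a graph analogue of a classical fact: many small obstacles act like a potential given by their capacity [RT75, CM82]. Let $G$ be the inverse of $L$ on the range of $I-\Pi$, extended by zero. Define
$$H=c^{-1}I+DGD\ \text{ on the range of }D,\qquad E=D\big(G-\operatorname{diag}(R_{ii})\big)D,$$
so that $H=v^{-1}+E$ on the range of $D$. Let $\mathcal B=\{p:\Pi p=p,\ \|p\|^2\le k\}$ and
$$A=1+\frac{\|Dy\|+\|D\Pi\|}{\sqrt\beta},\qquad B=\frac{\|Evy\|+\|Ev\Pi\|}{\sqrt\beta}.$$

**Lemma 2.** *If $\tau A^2\le1/2$, then $H$ is invertible. Put $Q=GH^{-1}D$ and*
$$J_0=\alpha^2\langle Dy,H^{-1}Dy\rangle,\qquad \Psi(p)=\langle Dp,H^{-1}D(p-2\alpha y)\rangle .$$

*i) If $\Pi p=p$ and $\Pi q=0$, then*
$$J(p+q)\ge J_0+\langle p,Lp\rangle+\Psi(p)+\Lambda\|q-Q(\alpha y-p)\|^2,$$
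*with equality for $q=Q(\alpha y-p)$.*

*ii) On $\mathcal B$, both $\Psi$ and $\hat\Psi$ are $C\tau A^2$-Lipschitz, and $|\Psi-\hat\Psi|\le C\tau AB$.*

*iii) For every $f$,*
$$\|Qf\|\le C\sqrt{\bar c/\Lambda}\,\|Df\|,\qquad \|Qf\|\le\|GDvf\|+C\sqrt{\bar c/\Lambda}\,\|Evf\| .$$

*Proof.* From $G\succeq(I-\Pi)/K$ we get $H\succeq K^{-1}(1/\bar c-\|D\Pi\|^2)I$. Since $\bar c\|D\Pi\|^2\le\tau A^2\le1/2$, this gives $\|H^{-1}\|\le2K\bar c$.

For i), let $r=\alpha y-p$ and $z=H^{-1}Dr$. Add the two relations
$$\langle q,Lq\rangle=2\langle q,z\rangle-\langle z,Gz\rangle+\langle q-Gz,L(q-Gz)\rangle,$$
$$c\|D(r-q)\|^2\ge2\langle r-q,z\rangle-\|z\|^2/c .$$
The terms other than the last one in the first line sum to $\langle Dr,H^{-1}Dr\rangle=J_0+\Psi(p)$. For $q=Gz$ we have $D(r-q)=z/c$, which gives equality. The argument includes $c=\infty$.

The Lipschitz bounds follow from (3.2) and the bound on $H^{-1}$. The identity
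$$H^{-1}D=Dv-H^{-1}Ev\tag{5.1}$$
gives $\Psi(p)-\hat\Psi(p)=-\langle Dp,H^{-1}Ev(p-2\alpha y)\rangle$, and ii) follows.

Finally, $G^2\preceq G/\Lambda$ and $DGD\preceq H$ give $\|Qf\|^2\le\Lambda^{-1}\langle Df,H^{-1}Df\rangle$. This is the first bound in iii). The second follows from it and (5.1). ∎

**Proposition 3.** *Let $T=\lambda_k+\tau A^2$ and $W=\sup_{p\in\mathcal B}\|Q(\alpha y-p)\|$. There is $C_0=C_0(k,K)\ge1$ with the following property. If $\tau A^2\le1/2$, $W^2\le1/8$ and $\Lambda\ge C_0T$, then for every minimizer $\hat u$ there is $p\in\mathcal M_\Lambda$ with*
$$\|\hat u-p\|\le4W,\qquad \hat J(p)-\min_{\mathcal M_\Lambda}\hat J\le C(TW^2+\tau AB).$$

*Proof.* Let $J_\Lambda(p)=\langle p,Lp\rangle+\Psi(p)$, and let $p^\circ$ minimize it on $\mathcal M_\Lambda$. We have $|\Psi|\le CT$ on $\mathcal B$, and $J_\Lambda(p^\circ)\le J_\Lambda(\Phi)\le CT$.

**Step 1: A feasible competitor.** For symmetric $0\preceq Z\preceq I_k$, put $q_Z=Q(\alpha y-p^\circ Z)$. The map $Z\mapsto(I-q_Z^*q_Z)^{1/2}$ is a continuous self-map of this compact convex set. By Brouwer's theorem it has a fixed point, at which $p^\circ Z+q_Z\in\mathcal M$. Lemmas 1 and 2 give
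$$\min_{\mathcal M}J\le J_0+J_\Lambda(p^\circ)+CTW^2 .$$

**Step 2: The minimizer.** Put $p_0=\Pi\hat u$, $q=\hat u-p_0$ and $x=\|q-Q(\alpha y-p_0)\|$. By Step 1 and Lemma 2,
$$J_\Lambda(p_0)+\Lambda x^2\le J_\Lambda(p^\circ)+CTW^2 .\tag{5.2}$$
In particular, $\langle p_0,Lp_0\rangle+\Lambda x^2\le CT$. For $C_0$ large, this implies $x^2\le1/8$, so $\|q\|^2\le2W^2+2x^2\le1/2$.

Lemma 1 now supplies $p\in\mathcal M_\Lambda$ with $J_\Lambda(p)\le J_\Lambda(p_0)+CT\|q\|^2$. Inserting this in (5.2) yields
$$0\le J_\Lambda(p)-J_\Lambda(p^\circ)\le CT(W^2+x^2)-\Lambda x^2 .$$
For $C_0$ large, we conclude that $x\le W$ and $J_\Lambda(p)-J_\Lambda(p^\circ)\le CTW^2$. Thus $\|\hat u-p\|\le2\|q\|\le4W$. Lemma 2 ii) transfers the bound from $J_\Lambda$ to $\hat J$. ∎

### 5.3 Estimate the sample error

The next two statements are proved in Appendix A. Put
$$\zeta=\frac\tau\Lambda+\tau\sqrt{\frac s\beta}+\frac{\tau\Lambda s}\beta .$$

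**Lemma 3.** *If $f$ is independent of $S$ and $\|f\|\le K$, then*
$$\mathbb E\|Df\|^2\le C\beta,\qquad \mathbb E\|GDvf\|^2\le C\zeta^2/\alpha^2,\qquad \mathbb E\|Evf\|^2\le C\beta\zeta^2/\alpha^2 .$$

**Proposition 4.** *Suppose that (3.4) holds with $\eta\le1$, and let $\Lambda=t/\eta$. Then $\zeta\le3\eta\tau/t$, and*
$$\mathbb EA\le C,\qquad \mathbb EB\le C\eta,\qquad \mathbb E\sup_{\mathcal M_\Lambda}|\hat\Psi-\bar\Psi|\le C\eta\tau .$$

### 5.4 Derive the main bound

*Proof of Theorem 1.* Constants may now depend on $\delta$. Take $\Lambda=t/\eta$. By Lemma 3, Proposition 4 and Markov's inequality, with probability at least $1-\delta$ we have
$$A\le C,\qquad B\le C\eta,\qquad \sup_{\mathcal M_\Lambda}|\hat\Psi-\bar\Psi|\le C\eta\tau,$$
$$\alpha\|GDvy\|+\alpha\beta^{-1/2}\|Evy\|\le C\eta\tau/t .$$
By (3.2) and (3.4), $\tau\le t\le3K\eta^2$. Hence $\tau A^2\le1/2$ if $\eta_0$ is small.

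Apply the first bound in Lemma 2 iii) to $p\in\mathcal B$ and the second to $\alpha y$. Since $\beta\bar c/\Lambda\le\eta\tau/t$, we obtain $W^2\le C\eta\tau/t$. Also $T\le Ct$. For $\eta_0$ small, Proposition 3 applies and bounds the hypothesis error by $C\eta\tau$. Proposition 2 finishes the proof. ∎

Theorems 2 and 3 are proved in Appendix B.

## 6 Examples

### 6.1 Bounded degree

Take the discrete torus $(\mathbb Z/h\mathbb Z)^d$, $d\ge3$, with the random-walk Laplacian, hard labels and $\alpha=1$. Suppose that $\beta\ge h^{-2}$ and $\beta\log^6n\to0$.

The explicit eigenvalues satisfy $\#\{j:\lambda_j\le x\}\le C(1+nx^{3/2})$. By transitivity, $R_{ii}\le C$ and $\mathcal N/m\le C\sqrt\beta$. The sequence is therefore well sampled, and Corollary 1 gives its risk. Here $R_{ii}$ converges to the Green function of $\mathbb Z^d$ at the origin, so $\theta/\beta$ converges to the probability that simple random walk never returns.

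### 6.2 A transition inside the critical window

Take the normalized cut and $k=1$. Let $\lambda_1^\infty$ be simple, and let $g$ be non-constant and orthogonal to $\phi_1^\infty$. Proposition 1 applies to (3.6) with $\theta=\kappa$. Define
$$\kappa_*^{-2}=\sum_{j\ge2}\frac{\langle g,\phi_j^\infty\rangle^2}{(\lambda_j^\infty-\lambda_1^\infty)^2}.$$
For $\kappa<\kappa_*$, every limit of $\hat u$ places a fraction $1-\kappa^2/\kappa_*^2$ of its variance on $\phi_1^\infty$, which is uncorrelated with the labels. For $\kappa\ge\kappa_*$, this fraction is zero.

## 7 Conclusion

We have described the global minimizers of sphere-constrained Laplacian learning and found the label rates at which they are consistent. The constraint lowers the threshold from $\varepsilon^2$ to $\max\{\varepsilon^4,1/n\}$, provided that the radius is chosen below the scale of the labels.

The results have the following limits. They concern the full Laplacian, whereas the implementation in [Joa03] also truncates and modifies its spectrum. For $k>1$, we give no algorithm for finding a global minimizer. The lower bound $\varepsilon^4$ concerns recovery in mean square, and it does not exclude correct signs at lower rates.

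## A Proof for the Sample Error

Let $\delta_i=\mathbf 1_S(i)$. Write $G-\operatorname{diag}(R_{ii})=\Delta+O$, where $\Delta$ is diagonal and $O$ has zero diagonal. Since $\Lambda\ge t$, the spectral theorem gives
$$G\preceq2R,\qquad G^2\preceq4R^2,\qquad \Pi\preceq4\Lambda^2R^2,\qquad |G-R|\preceq2\Lambda R^2 .$$
Both $G$ and its diagonal part lie between $0$ and $I/\Lambda$. Therefore
$$\|O\|\le\frac1\Lambda,\quad |O_{ij}|\le2K,\quad \|Oe_j\|^2\le\|Ge_j\|^2\le4s,\quad \|\Delta\|\le2\Lambda s,\quad \Pi_{jj}\le4\Lambda^2s .\tag{A.1}$$

*Proof of Lemma 3.* Condition on $f$. The first bound is immediate. For $X\in\{G,O\}$, separating mean and variance gives
$$\mathbb E\|XDvf\|^2\le(\beta^2\Lambda^{-2}+4\beta s)\|vf\|^2\le C\zeta^2/\alpha^2 .\tag{A.2}$$
The $i$th row of $ODvf$ is independent of $\delta_i$, so $\mathbb E\|DODvf\|^2=\beta\,\mathbb E\|ODvf\|^2$. Finally, $\mathbb E\|D\Delta vf\|^2\le C\beta(\bar c\Lambda s)^2\le C\beta\zeta^2/\alpha^2$. ∎

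For Proposition 4, put $l=\log(eN)$. We use three known inequalities for independent summands. Their constants are absolute.

**(I1)** If $X_j$ are centered matrices such that $\|X_j\|\le a$, both $\|\sum\mathbb EX_jX_j^*\|$ and $\|\sum\mathbb EX_j^*X_j\|$ are at most $a^2$, and $\sum\mathbb E\|X_j\|_{\rm HS}^2\le Na^2$, then $\mathbb E\|\sum X_j\|\le Cal$. This is the intrinsic-dimension Bernstein inequality [Tro15, Section 7.3].

**(I2)** If $X_j\succeq0$ are $N\times N$ matrices, then [Tro16]
$$\Big(\mathbb E\Big\|\sum X_j\Big\|\Big)^{1/2}\le\Big\|\sum\mathbb EX_j\Big\|^{1/2}+C\Big(l\,\mathbb E\max_j\|X_j\|\Big)^{1/2}.$$

**(I3)** If $X_j$ are centered vectors in a Hilbert space and $r\ge2$, then [Pin94]
$$\mathbb E\Big\|\sum X_j\Big\|^r\le(Cr)^r\Big[\Big(\sum\mathbb E\|X_j\|^2\Big)^{r/2}+\sum\mathbb E\|X_j\|^r\Big].$$

*Proof of Proposition 4.* Put $\omega=\mathcal N/m=t^2s/\beta$ and $b^2=\beta\eta^2/l^3$. By (3.4), $\omega\le\eta^4/l^3$. Hence
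$$\zeta=\frac\tau t\Big(\eta+\sqrt\omega+\frac\omega\eta\Big)\le\frac{3\eta\tau}t,\qquad \Pi_{jj}\le4b^2,\qquad \beta\bar c^2s\le\omega .$$

**Step 1: The low frequencies.** Apply (I1) to $(\delta_j-\beta)v_j(\Pi e_j)(\Pi e_j)^*$ with $a=C\bar c\sqrt\beta\,b$. This gives
$$\mathbb E\|\Pi(D-\beta)v\Pi\|\le C\eta\beta\bar c .$$
By independence, $\mathbb E\|\Pi v(Dy-\beta g)\|^2\le C\bar c^2\beta b^2\le C(\eta\beta\bar c)^2$. These two bounds control $\hat\Psi-\bar\Psi$.

The first bound and (3.2) also give $\mathbb E\|D\Pi\|^2\le C\beta$, so $\mathbb EA\le C$. In view of Lemma 3 and $\bar c\|\Delta\|\le2\zeta$, it remains to prove
$$\mathbb E\|DODv\Pi\|\le C\eta\sqrt\beta .\tag{A.3}$$

**Step 2: Decoupling.** We use the decoupling method for random submatrices [BT87, Tro08]. For a set $I$ of vertices, let $D_1$ and $D_2$ restrict to $S\cap I$ and $S\setminus I$. Since $O$ has zero diagonal, $DOD$ is four times the average of $D_1OD_2$ over all $I$. It thus suffices to fix $I$, which makes $D_1$ and $D_2$ independent.

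Put $M=OD_2v\Pi$ and
$$f_i=M^*e_i=\sum_{j\notin I}\delta_jv_jO_{ij}\Pi e_j .$$
These vectors lie in the range of $\Pi$, which has dimension $N$. Applying (I2) conditionally on $D_2$ gives
$$\mathbb E\|D_1M\|\le\sqrt\beta\,\mathbb E\|M\|+C\Big(l\,\mathbb E\max_{i\in I}\delta_i\|f_i\|^2\Big)^{1/2}.\tag{A.4}$$

For the first term, $\|\mathbb EM\|\le C\beta\bar c/\Lambda\le C\eta$. By (A.1), the summands $(\delta_j-\beta)v_j(Oe_j)(\Pi e_j)^*$ of $M-\mathbb EM$ satisfy (I1) with $a^2=C\beta\bar c^2s\le C\omega$. Thus $\mathbb E\|M\|\le C\eta$.

For the second term, each summand of $f_i$ has norm at most $Cb$. The sum of their variances is at most $C\beta\bar c^2sb^2\le Cb^2$. Also $\|\mathbb Ef_i\|^2\le C\beta^2\bar c^2s\le Cb^2$. By (I3),
$$\mathbb E\|f_i\|^{2l}\le(Cl)^{2l}b^{2l-2}\,\mathbb E\|f_i\|^2 .$$
The computation (A.2), applied to $\phi_0,\dots,\phi_{N-1}$, gives $\sum_i\mathbb E\|f_i\|^2=\mathbb E\|M\|_{\rm HS}^2\le CN\eta^2$. Consequently,
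$$\mathbb E\max_{i\in I}\delta_i\|f_i\|^2\le\Big(\beta\sum_i\mathbb E\|f_i\|^{2l}\Big)^{1/l}\le Cl^2b^2(Nl^3)^{1/l}\le Cl^2b^2 .$$
Since $l^3b^2=\beta\eta^2$, (A.4) proves (A.3). ∎

## B Proof for the Label Rates

Constants may now depend on $\Omega$, $\rho$ and $\chi$. Write $L=\operatorname{diag}(a_i)-P$, where $a_i=\deg_i/\pi_i$ and $P$ has zero diagonal.

We use results of García Trillos and Slepčev [GS18], which hold almost surely under Assumption 3. There are maps from $\Omega$ to the sample that push $\rho$ to the empirical measure and converge uniformly to the identity. Composition with these maps identifies graph functions with elements of $L^2(\Omega)$.

Bernstein's inequality for the degrees shows that $n\pi_i$ and $a_i$ are bounded above and below. They converge pointwise in $\Omega$ to $\pi_\infty/\rho$ and $\gamma/\pi_\infty$. The restriction of $g$ to the sample converges to $g$ in $L^2$, by approximation with continuous functions and the law of large numbers. In our normalization, the results of [GS18] are as follows.

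**(G1)** The energies $\varepsilon^{-2}\langle u,Lu\rangle$ $\Gamma$-converge to $\mathcal E$ in $L^2$. Sequences with bounded norm and bounded rescaled energy are precompact.

**(G2)** We have $\lambda_j/\varepsilon^2\to\lambda_j^\infty$ for each $j$, where $\lambda_1^\infty>0$ and $\lambda_j^\infty\to\infty$. Along subsequences, the $\phi_j$ converge to an orthonormal eigenbasis.

Centering and whitening a recovery sequence for an element of $\mathcal M_\infty$ gives a recovery sequence in $\mathcal M$. Since $H^1\cap\mathcal M_\infty$ is dense in $\mathcal M_\infty$, a diagonal argument also gives:

**(G3)** If $u\in\mathcal M_\infty$ and $r_n/\varepsilon^2\to\infty$, there are $u_n\in\mathcal M$ with $u_n\to u$ and $\langle u_n,Lu_n\rangle=o(r_n)$.

**Lemma 4.** *If $\tau\to0$, then $R_{ii}=1/a_i+o(1)$ uniformly, and*
$$\mathcal N\le C\big(nt^2+\mathbf 1_{\{d\le3\}}(t/\varepsilon^2)^{d/2}\big).$$
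*Moreover, $\#\{j:\lambda_j\le x\}\le C(x/\varepsilon^2)^{d/2}$ for $\varepsilon^2\le x\le1/C$.*

*Proof.* **Step 1: A Nash inequality.** The set $\Omega$ is a bi-Lipschitz image of a cube. Divide it into cells indexed by $z\in\{1,\dots,h\}^d$, with $h=\lceil C/\varepsilon\rceil$. For $C$ large, distinct points in the same or adjacent cells have weight of order $n^{-2}\varepsilon^{-d}$. By Chernoff's bound, each cell eventually contains a number of points of order $n\varepsilon^d$.

If a scalar function $u$ has cell means $u_z$ and cell variances $\operatorname{Var}_z u$, then
$$\varepsilon^d\Big[\sum_z\operatorname{Var}_zu+\sum_{z\sim z'}(u_z-u_{z'})^2\Big]\le C\langle u,Lu\rangle .$$
For $1\le r\le1/\varepsilon$, partition the grid into boxes with sides of order $r$. The Poincaré inequality on each box gives
$$\|u\|^2\le Cr^2\langle u,Lu\rangle+C\frac{\varepsilon^d}{r^d}\sum_{\text{boxes}}\Big(\sum_{z\in\text{box}}u_z\Big)^2 .\tag{B.1}$$
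The last term vanishes on a subspace of codimension at most $C(r\varepsilon)^{-d}$. Taking $r$ to be a small multiple of $x^{-1/2}$, the min–max principle proves the eigenvalue count. For every $u$, the last term is at most $C(r\varepsilon)^{-d}\|u\|_{L^1(\pi)}^2$.

**Step 2: The heat kernel.** We follow Nash's argument. Let $f=\pi_i^{-1/2}Pe_i$ and $\psi(\xi)=\|e^{-\xi L}f\|^2$. The function $e^{-\xi L}f$ is nonnegative and has $L^1(\pi)$ norm $a_i$. The function $\psi$ is non-increasing, and $\psi(0)\le C_1\varepsilon^{-d}$ for a large constant $C_1$.

While $\psi\ge C_1$, take $r=\varepsilon^{-1}(C_1/\psi)^{1/d}$ in (B.1). This gives $\psi'\le-\varepsilon^2\psi^{1+2/d}/C$, and hence
$$\psi(\xi)\le C\big(1+\varepsilon^{-d}(1+\xi)^{-d/2}\big).$$

**Step 3: The resolvent.** Since $t\ge\varepsilon^2/C$,
$$\langle Pe_i,RPe_i\rangle=\pi_i\int_0^\infty e^{-t\xi}\psi(\xi/2)\,d\xi\le\frac{C\log n}{n\varepsilon^d},$$
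$$\|RPe_i\|^2\le\frac Cn\Big(t^{-2}+\varepsilon^{-d}\int_0^\infty\xi(1+\xi)^{-d/2}e^{-t\xi}\,d\xi\Big).$$
The last integral is at most $Ct^{d/2-2}$ for $d\le3$. For $d\ge4$ it is at most $C\log n$, so $\|RPe_i\|\le C$.

The identity $(a_i+t)Re_i=e_i+RPe_i$ now gives the bound on $\mathcal N$. Applying it twice gives
$$R_{ii}=(a_i+t)^{-1}+(a_i+t)^{-2}\langle Pe_i,RPe_i\rangle=1/a_i+o(1).\qquad∎$$

*Proof of Theorem 2.* In all three parts $\tau\to0$, so Lemma 4 verifies Assumptions 1 and 2.

*Part i).* Take $\Lambda=2C_0t$, which is of order $\varepsilon^2$. The rank of $\Pi$ is bounded, $\tau/t\to0$, and Lemma 4 gives $ts\to0$. Thus $\zeta\to0$. Apply Lemma 3 to $y$ and to the boundedly many $\phi_j$ in the range of $\Pi$. We obtain $A=O_P(1)$ and $B=o_P(1)$.

The first inequality in (A.2) and the second bound in Lemma 2 iii) give
$$W^2=O_P\big(\tau^2/t^2+\tau s+\tau B^2/t\big)=o_P(\tau/t).$$
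Proposition 3 therefore applies with probability tending to one. It yields $p\in\mathcal M_\Lambda$ with $\|\hat u-p\|^2=o_P(\kappa_n)$ and
$$\Big[\langle p,Lp\rangle-\sum_{j\le k}\lambda_j\Big]+\hat\Psi(p)\le\min_{U\in O(k)}\hat\Psi(\Phi U)+o_P(\tau).\tag{B.2}$$
We have $|\phi_j^*p|\le1$ and $\sum_{j\ge1}|\phi_j^*p|^2=k$. The bracket is therefore at least $\sum_{j>k}(\lambda_j-\lambda_k)|\phi_j^*p|^2$. By (B.2), it is $O_P(\tau)$.

The spectral gap and Lemma 1, applied with cutoff $\lambda_k$, now give $\|p-\Phi\hat U\|^2=O_P(\kappa_n)$ for an orthogonal $\hat U$. By Lemma 2 ii), $\hat\Psi(\Phi\hat U)=\hat\Psi(p)+o_P(\tau)$. Finally, $\hat\Psi(\Phi U)$ differs from the Procrustes objective by a constant, so (B.2) proves the claim.

*Part ii).* By Lemma 4, $\mathcal N\le C(1+n\varepsilon^4)$, and $N$ is bounded for fixed $\eta$. Hence the sequence is well sampled. The functions $v/\bar c$ are bounded and converge pointwise to $V$. Thus $\bar\Psi/\varepsilon^2$ converges to the second term of (3.6) along every sequence that converges in $L^2$.

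By (G1), $\bar J/\varepsilon^2$ on $\mathcal M$ $\Gamma$-converges to (3.6) on $\mathcal M_\infty$. Its near-minimizers are precompact, and their limits are minimizers. Theorem 1 concludes the argument.

*Part iii).* If $\alpha=1$, then $t\le C\beta$, and Lemma 4 gives
$$\mathcal N/m\le C\big(\beta+1/(n\varepsilon^d)\big)=o(\log^{-3}n).$$
In the other case, for fixed $\eta$,
$$\mathcal N\log^3(eN)\le C\kappa_n^2(1+n\varepsilon^4)\log^3\kappa_n=o(m).$$
So the sequence is well sampled. For $u\in\mathcal M_\infty$, take $u_n$ from (G3) with $r_n=\tau$. The point $p$ of Theorem 1 satisfies
$$\bar\Psi(p)\le\bar\Psi(u_n)+o_P(\tau).\tag{B.3}$$

If $\alpha=1$ and $g\in\mathcal M_\infty$, take $u=g$. Then (B.3) says that $\langle p-g,v(p-g)\rangle=o_P(\bar c)$, and (3.2) gives $p\to g$.

If the cut is normalized or $c\to0$, then $v/\bar c\to1$ uniformly. Take $u=(g-\bar g)\Sigma^{-1/2}$. Then (B.3) gives $\langle u_n-p,g\rangle\le o_P(1)$. Since $p,u_n\in\mathcal M$,
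$$\langle u_n-p,g\rangle=\tfrac12\operatorname{tr}\big((p-u_n)^*(p-u_n)\Sigma^{1/2}\big)+o(1),$$
so $p\to u$. ∎

*Proof of Theorem 3.* A class function is non-constant and has finitely many values, so it is not in $H^1(\Omega)$.

*Part i).* Sufficiency is Theorem 2 iii). If $\kappa_n\not\to\infty$, pass to a subsequence on which $\kappa_n$ has a finite limit and $c$ converges. Use Theorem 2 ii) if the limit of $\kappa_n$ is positive. If it is zero, use (B.2), which needs no spectral gap, together with (G1). In either case, $\hat u$ approaches the compact set
$$\mathcal K=\{u\in\mathcal M_\infty:\mathcal E(u)\le C\}.$$
The constant depends on the labels only through their bound. Since $g\notin\mathcal K$, consistency fails.

For the classification claim, let $k=1$ and $a_*=\min_{\mathcal K}\int|u|\pi_\infty>0$. Cut $\Omega$ into $2r$ parallel slabs of equal $\pi_\infty$-mass, and give them alternating signs. These class functions tend weakly to zero as $r\to\infty$. Hence one of them satisfies $\sup_{\mathcal K}\int ug\,\pi_\infty\le a_*/2$. If the misclassified set has $\pi$-mass $e$, Cauchy–Schwarz gives
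$$a_*/2-o_P(1)\le\sum_i\pi_i|\hat u_i|-\langle\hat u,g\rangle\le2\sqrt e .$$

*Part ii), sufficiency.* The two conditions say that $m/(1+n\varepsilon^4)\to\infty$. With (3.7), we have $\kappa_n\to\infty$, and for each $n$ either $\alpha=1$ or $\kappa_n^3(1+n\varepsilon^4)=m$. Theorem 2 iii) applies with $\bar g=0$ and $\Sigma=I$.

*Part ii), necessity.* Suppose that $\hat u\to g$ for some sequences $\alpha>0$ and $c$. If $m$ is bounded along a subsequence, then $S$ is empty with probability bounded below. In that event $\langle\hat u,L\hat u\rangle=O(\varepsilon^2)$, and (G1) contradicts $g\notin H^1$.

Now suppose that $\beta=O(\varepsilon^4)$ along a subsequence. Since $\hat u\to g$ and $\beta\to0$, both $\|D\hat u\|$ and $\|D\mathbf 1\|$ are $o_P(1)$. By (G3) with $r_n=1$ and the boundedness of $L$, also $\|L\hat u\|=o_P(1)$.

The columns of $(I-D)(\mathbf 1,\hat u)$ are asymptotically orthonormal. The constraints are therefore regular as functions of the unlabeled values, and Lagrange's theorem applies. It gives a $k\times k$ matrix $\Theta$ and a row vector $\nu$ such that
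$$z=L\hat u-\hat u\Theta-\mathbf 1\nu$$
is supported on $S$. Restricting this identity to the complement of $S$ shows that $\Theta$ and $\nu$ are $o_P(1)$. Thus $\|z\|=o_P(1)$.

Since $\mathbb E\|D\phi_j\|^2=\beta$, for each fixed $j\ge1$ we obtain
$$(\phi_j^*\hat u)(\lambda_jI-\Theta)=(D\phi_j)^*z=o_P(\sqrt\beta)=o_P(\varepsilon^2).\tag{B.4}$$
Pass to a further subsequence as in (G2). Then $\phi_j^*\hat u$ converges to the $j$th Fourier coefficient $b_j^\infty\in\mathbb R^k$ of $g$. As $g\in\mathcal M_\infty$, some $k$ of these rows are linearly independent. Using (B.4) for these indices shows that $\Theta/\varepsilon^2$ converges to a fixed matrix $\Theta^\infty$.

It follows that $b_j^\infty(\lambda_j^\infty I-\Theta^\infty)=0$ for every $j\ge1$. Since $\lambda_j^\infty\to\infty$, only finitely many $b_j^\infty$ are nonzero. Hence $g\in H^1$, a contradiction. ∎
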